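# Truthful Peer-to-Peer Energy Trading among Small Prosumers at Logarithmic Distance from Competitive Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how close a truthful peer-to-peer (P2P) energy market can come to a competitive equilibrium when prosumers sign several contracts. We consider $N$ prosumers with private quasi-linear preferences, a fixed number of energy products, and a fixed bound on the number of energy packets per prosumer. We design deterministic mechanisms in which truthful reporting is a dominant strategy. For every profile of reports, all but $O(\log N)$ prosumers receive a preferred bundle at one common price vector, and the payments deviate from these prices by $O(\log N)$ in total. No coalition, whatever its size, gains more than $O(\log N)$ by leaving the market. For arbitrary valuations, the operator settles the residual energy with the grid and may lose $O(\log N)$. In two-sided markets with bids bounded by the grid prices and single-product sellers with nondecreasing marginal costs, energy balances exactly and there is never a deficit. Finally, we prove that the logarithmic distance from equilibrium is optimal for guarantees that hold in every outcome, even with one product, two packets per seller, and truthfulness in expectation.

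## I. Introduction

Households with solar panels and batteries increasingly act as prosumers, and P2P markets let them trade energy with each other. Participation is voluntary, so a market must leave no group with a good reason to trade on its own. Raja and Grammatico [1] address this requirement with the assignment game [2]. Their multi-contract market divides energy into packets, lets buyers distinguish between sources, and settles on competitive prices, which give payoffs in the core. They assume that bids are truthful, on the grounds that prosumers are small.

However, a small prosumer can move a competitive price. Suppose that all sellers have the same cost, all buyers have the same higher value, and supply exceeds demand by one packet. The price then equals the cost. A seller with three packets raises it to the buyers' value by hiding two of them, however large the market is. We therefore ask how much of the competitive outcome can be kept when truthfulness has to be enforced.

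*Market design*: Efficiency, incentive compatibility, cost recovery and revenue adequacy cannot all hold exactly [3]. One line of work weakens incentive compatibility and studies large markets under replication or uncertainty [4]–[6]. Another obtains a constant fraction of the gains from trade when the distribution of valuations is known, recently in multidimensional markets [7]. We require dominant strategies and use no distribution.

For single-packet traders, McAfee's double auction [8] cancels at most one trade, but its operator may keep almost all the gains. Segal-Halevi, Hassidim and Aumann [9] remove this defect by using a single price. For multi-unit traders, the same authors split the market at random and price each half with the bids of the other [10], [11]. These are the closest results to ours that we know. With $k$ efficient trades, their bound on the relative loss in expected gains is of order $k^{-1/2}$ up to logarithms, under additional conditions in the case of several goods. The two halves may trade at different prices. The clock auction in [12] is asymptotically efficient under statistical assumptions.

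Quoting to each agent a price computed from the other reports is also an established idea [13], [14]. Using the competitive price of the others is not sufficient here. If supply equals demand in the example above, each seller is quoted the buyers' value and each buyer the sellers' cost, so the deficit is of order $N$.

To our knowledge, no truthful mechanism for multi-unit traders was known to stay within polylogarithmic distance of a competitive equilibrium, or of the core, on every profile. Table I compares the relevant designs.

**Table I. Comparison with related market designs**

| Features | [1] | [8] | [9] | [10] | [11] | Theorem 2 |
|---|---|---|---|---|---|---|
| Several packets per prosumer | ✓ | × | × | ✓ | ✓ | ✓ |
| Product differentiation | ✓ | × | × | × | ✓ | ✓ |
| Truthfulness | assumed | ✓ | ✓ | ✓ | ✓ | ✓ |
| Deterministic | ✓ | ✓ | × | × | × | ✓ |
| Worst gain of a coalition of traders | $0$ | $\Theta(N)$ | $O(1)$ | not studied | not studied | $O(\log N)$ |

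*Contribution*: For a fixed number of products and a fixed packet bound, we prove the following.

- We construct truthful tariffs whose outcome is within $O(\log N)$ of a competitive equilibrium and of the core. Prosumers may buy and sell several products and have arbitrary valuations. The operator settles with the grid, and its surplus or deficit is $O(\log N)$ (Theorem 1).
- For two-sided markets with single-product sellers (Assumption 3), we also obtain exact energy balance and no deficit. Thus incentive compatibility, cost recovery and revenue adequacy hold exactly, while efficiency and stability hold up to $O(\log N)$ (Theorem 2).
- We show that no truthful mechanism can guarantee distance $o(\log N)$ from equilibrium in every outcome, once a seller may own two packets (Theorem 3).

Our main tool is a smoothed price whose response to a prosumer's own trade is again an average of competitive prices (Lemma 2). The Laplace kernel that we use is familiar from differential privacy [15], where it leads to approximate truthfulness [16]. Here we integrate against it and add no noise. Our sensitivity estimate uses proximity and Shapley–Folkman arguments [17], [18], and an ordering of traders also used in [11]. Theorem 2 draws on trade reduction [8] and on padding a market with fictitious quantities [19].

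*Notation and definitions*: We write $\|\cdot\|$ for the maximum norm, $e_t$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $a^+:=\max\{a,0\}$. A superscript $-i$ means that an object is recomputed without agent $i$, with all parameters unchanged. Constants in $O(\cdot)$ depend only on the number of products and the packet bound.

## II. Background on Coalitional Games and Mechanisms

### A. Coalitional games

A coalitional game on $\mathcal I=\{1,\dots,N\}$ assigns a value $v(S)$ to each coalition $S\subseteq\mathcal I$.

**Definition 1 (Stability).** A payoff vector $x$ is *$\varepsilon$-stable* if $\sum_{i\in S}x_i\ge v(S)-\varepsilon$ for all $S\subseteq\mathcal I$. □

These are the inequalities of the strong $\varepsilon$-core [20]. The tolerance applies to the whole coalition and does not grow with its size.

### B. Mechanisms

Agent $i$ has a private valuation $\theta_i$ on a finite set of bundles, with $\theta_i(0)=0$. The value $-\infty$ marks an infeasible bundle.

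**Definition 2 (Mechanism).** A mechanism maps reported valuations to an *outcome*, which gives each agent a bundle $y_i$ of finite reported value and a payment $\lambda_i$ to the operator. The payoff is $x_i=\theta_i(y_i)-\lambda_i$. The mechanism is *truthful* if reporting $\theta_i$ maximizes $x_i$ for all reports of the others. It is *individually rational* if a truthful agent always has $x_i\ge0$. A randomized mechanism is *truthful in expectation* if reporting $\theta_i$ always maximizes the expected payoff. □

**Remark 1.** Suppose an agent receives its best bundle under a tariff that does not depend on its report and charges nothing for the empty bundle. Then truthfulness and individual rationality hold for this agent. □

## III. P2P Market with Private Valuations

### A. Modelling

There are $N\ge2$ registered prosumers and $P$ energy products. A product may specify a source, a location or a delivery slot. Positive entries of a bundle are purchases, and negative entries are sales.

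**Assumption 1 (Small prosumers).** Bundles belong to $\mathcal Y:=\{y\in\mathbb Z^P:\|y\|_1\le m\}$, for a known integer $m\ge1$. □

Let $g_{\rm b}<g_{\rm s}$ be the grid's buying and selling prices per packet. We subtract $g_{\rm b}\mathbf 1^\top y$ from valuations and payments and rescale money, so that $g_{\rm b}=0$ and $g_{\rm s}=1$. The value of a coalition and the operator's balance are

$$
v(S):=\max_{(y_i)_{i\in S}}\Big\{\sum_{i\in S}\theta_i(y_i)-\sum_t\Big(\sum_{i\in S}y_{i,t}\Big)^{+}\Big\},\qquad
\beta:=\sum_i\lambda_i-\sum_t\Big(\sum_i y_{i,t}\Big)^{+}.
$$

For a price vector $p$, let $\varphi_i(p):=\max_y\{\theta_i(y)-p^\top y\}$, and let $D_i(p)$ be the set of maximizers.

**Definition 3 (Distance from equilibrium).** An outcome is *$\varepsilon$-competitive* if there is $\pi\in\mathbb R^P_{\ge0}$ such that:

1. $y_i\in D_i(\pi)$ for all but at most $\varepsilon$ prosumers;
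2. for each product $t$, we have $\sum_i y_{i,t}\le\varepsilon$ unless $\pi_t\ge1$, and $\sum_i y_{i,t}\ge-\varepsilon$ unless $\pi_t=0$;
3. $\sum_i|\lambda_i-\pi^\top y_i|\le\varepsilon$. □

The second condition permits a large exchange with the grid only when the market price has reached the corresponding grid price.

### B. Two market setups

In the first setup, valuations are arbitrary and the grid balances the market.

**Assumption 2 (Grid settlement).** The operator can buy any product from the grid at price $1$ and sell it at price $0$. □

In the second setup, the operator does not use the grid.

**Assumption 3 (Two-sided market).** Each prosumer is publicly known to be a buyer or a seller.

- A buyer has $\theta_i(y)=-\infty$ unless $y\ge0$, and $\theta_i(y+e_t)\le\theta_i(y)+1$ whenever $y\ge0$ and $y+e_t\in\mathcal Y$.
- A seller $j$ offers one publicly known product. It has a private number of packets, at most $m$, with private marginal costs $0\le c_{j,1}\le c_{j,2}\le\dots\le1$.

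Reports have the same form. □

Similar price bounds are imposed in [1]. Buyers may regard products as substitutes or as complements.

## IV. Truthful Solution Mechanism

### A. Tariffs

Fix a set $\mathcal J$ of prosumers and an integer $h\ge0$. For each product, fix a nondecreasing *supply curve* $\sigma_t:\mathbb Z\to[0,2]$ with finitely many values. Let $C_t$ be the convex function with $C_t(0)=0$ and slope $\sigma_t(l)$ on $(l-1,l)$. For an injection $z\in\mathbb R^P$, define

$$
W(z):=\max_\mu\ \sum_{i\in\mathcal J}\sum_y\theta_i(y)\mu_{i,y}-\sum_tC_t(s_t),\qquad
s=\sum_{i\in\mathcal J}\sum_y\mu_{i,y}\,y-z-h\mathbf 1. \tag{1}
$$

Here each $\mu_i$ is a probability vector on the feasible bundles of $i$. Let $\mu(z)$ be the lexicographically largest maximizer, for a fixed order of the variables, and let $s(z)$ be its supply vector.

The function $W$ is concave and piecewise affine. Its gradients are the competitive prices of the relaxed market (1). We smooth these prices over a small window. Set

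$$
L:=m+\lceil m\ln(2PmN)\rceil,\qquad \eta:=2Pe^{-(L-m)/m}\le\frac1{mN},\qquad \mathcal Z:=\{z:\|z\|<L\}.
$$

Consider the affine functions that agree with $W$ on some nonempty open subset of $\mathcal Z$. Let $\overline W$ be their minimum, and let $Q$ be the convex hull of their gradients. Then $\overline W=W$ on $\mathcal Z$, and $\nabla\overline W\in Q$ almost everywhere.

Let $\xi\in\mathbb R^P$ have independent coordinates with density $e^{-|u|/m}/(2m)$, so that $\Pr(\|\xi\|\ge L-m)\le\eta/2$. Define

$$
\Pi(w):=\mathbb E\,\nabla\overline W(w+\xi),\qquad \Phi(w):=w^\top\Pi(w),\qquad \pi:=\Pi(0).
$$

Prosumer $i\in\mathcal J$ faces the tariff

$$
T_i(y):=y^\top\Pi^{-i}(-y). \tag{2}
$$

Thus every packet is billed at the smoothed price that results after the whole bundle is withdrawn from the rest of the market. The prosumer receives a maximizer $y_i$ of $\theta_i-T_i$ and pays $T_i(y_i)$. Ties go to the bundle of largest weight in $\mu_i(0)$, and then follow a fixed order.

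### B. Clearing with the grid

Take $\mathcal J=\mathcal I$ and $h=0$. Let $\sigma_t(l)=0$ for $l\le0$ and $\sigma_t(l)=1$ for $l\ge1$. The operator applies (2) and settles the net quantities with the grid.

**Theorem 1 (Arbitrary valuations).** *Let Assumptions 1 and 2 hold. This deterministic mechanism is truthful and individually rational. There is a constant $c=c(P,m)$ such that, with $\varepsilon=c\ln N$, its outcome on every profile is $\varepsilon$-competitive, its payoff vector is $\varepsilon$-stable, and $|\beta|\le\varepsilon$.* □

### C. Clearing without the grid

To balance the market internally, we hold some sellers in reserve. They are chosen so that they cannot influence the shortfall that they cover. With $\Gamma=\Gamma(P,m)$ from Lemma 1 in the Appendix, set

$$
H:=\lceil\Gamma(L+m)\rceil+1,\qquad U:=m(2H+5m),\qquad h:=50U,\qquad R:=53U.
$$

Steps 1, 3 and 4 are performed for each product $t$, whose index we mostly omit.

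**Step 1 (Supply curve).** Give the $l$-th packet of seller $j$ the *key* $(c_{j,l},j,l)$. Keys are compared lexicographically, and $\infty$ is a key above all others. At a key $\kappa$:

- a seller is *active* if its first packet has key at most $\kappa$;
- an active seller is *held* if fewer than $R$ active sellers of the product have a smaller index;
- a packet is *released* if its key is at most $\kappa$ and its owner is not held.

The set of released packets grows with $\kappa$. Let $A(\kappa)$ be its size. For $l\ge1$, let $\rho(l)$ be the least key with $A(\kappa)\ge l$, or $\infty$ if there is none. Put $\rho(l):=\rho(1)$ for $l\le0$. Finally, let $\sigma(l)$ be the cost entry of $\rho(l)$, with $\sigma(l):=2$ if $\rho(l)=\infty$.

**Step 2 (Buyers).** Use (1) with these curves, the offset $h$, and $\mathcal J$ equal to the set of buyers. Serve the buyers by (2). Let $d$ be their total purchase of product $t$, and let $n:=\lfloor s_t(0)\rfloor$.

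**Step 3 (Offers to sellers).** For each seller $j$, recompute the curve and program (1) without $j$. Put

$$
n_j:=\lfloor s_t^{-j}(0)\rfloor,\qquad a_j:=n_j-H-m,\qquad b_j:=n_j+H.
$$

Seller $j$ is *eligible* if $a_j\ge1$ and at least $R$ sellers of smaller index are active at $\rho^{-j}(a_j)$. For its $l$-th packet, an eligible seller is offered

$$
p_{j,l}:=\max\big\{\sigma^{-j}(a_j),\ \Phi^{-j}(le_t)-\Phi^{-j}((l-1)e_t)-m\delta_j\big\},\qquad \delta_j:=\frac{h}{n_j+h}. \tag{3}
$$

It sells a quantity $q$ that maximizes $\sum_{l\le q}(p_{j,l}-c_{j,l})$. We select the smallest maximizer that includes all its packets with key at most $\rho^{-j}(a_j)$ and none with key above $\rho^{-j}(b_j)$. Let $X$ be the total quantity sold in this step.

**Step 4 (Reserve).** Put

$$
\kappa_-:=\rho(n-H-2m),\qquad \kappa_+:=\rho(n^++H+m).
$$

The *reserve* consists of the sellers that are held at $\kappa_+$ and whose first key is strictly below $\kappa_-$. Its $d-X$ members of smallest index are *dispatched*. Each sells one packet at the price $\sigma(n-H-2m)$.

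**Theorem 2 (Exact balance).** *Let Assumptions 1 and 3 hold. Steps 1–4 define a deterministic, truthful and individually rational mechanism. On every profile,*

$$
\sum_i y_i=0\qquad\text{and}\qquad \beta\ge0.
$$

*There is a constant $c=c(P,m)$ such that, with $\varepsilon=c\ln N$, every outcome is $\varepsilon$-competitive, its payoff vector is $\varepsilon$-stable, and $\beta\le\varepsilon$.* □

### D. A matching lower bound

**Theorem 3 (The logarithm is necessary).** *Let $m\ge2$ and let $N$ be sufficiently large. There is a division into buyers and sellers of one product with the following property. If a mechanism is truthful in expectation on the valuations of Assumption 3, and all its outcomes are $\varepsilon$-competitive, then $\varepsilon\ge\frac17\ln N$.* □

Theorem 3 needs neither individual rationality nor a separate budget constraint. By restricting the domain, it also applies in the setup of Theorem 1. The optimal distance is therefore $\Theta(\log N)$ in both setups, in the worst case over the division into buyers and sellers. All three theorems are proved in the Appendix.

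### E. Technical discussion

With one product and one packet per trader, the randomized mechanism of [9] is $2$-competitive. Theorem 3 thus separates single-contract from multi-contract markets.

Stability for $S=\mathcal I$ shows that the prosumers themselves keep all but $O(\log N)$ of the optimal welfare. Also, the tariff (2) treats the prosumers in $\mathcal J$ symmetrically, so equal reports give equal payoffs. The balance in Theorem 2 allows all traded packets to be paired into bilateral contracts, with payments cleared by the operator.

The results have several limits. The constants are large, and we do not optimize their dependence on $P$ and $m$. The mechanisms are centralized and ignore network constraints. Theorem 3 concerns Definition 3, and we do not know whether the logarithm is necessary for stability alone.

## V. Illustrative Example

Consider the mechanism of Theorem 1 with $P=1$ and $m=2$. Many buyers want one packet at value $2/3$, and many sellers own one or two packets at cost $1/3$. Let supply exceed demand by $k$ packets. The competitive price jumps from $2/3$ to $1/3$ as $k$ crosses zero. For $1\le k\le L-2$, the smoothed price is

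$$
\pi=\tfrac13+\tfrac16e^{-k/2}.
$$

A two-packet seller earns $2e^{-k/2}/6$ by selling both packets. Withholding one raises its price, but yields only $\sqrt e\,e^{-k/2}/6$. Hence everyone trades fully at the price $\pi$, and $k$ packets go to the grid. For $k\ge L+2$, with $k$ still small relative to the market, the jump has left every prosumer's window. The price is then $1/3$, and the indifferent sellers can be rationed.

## VI. Conclusion

For a fixed number of products and a fixed packet bound of at least two, the best worst-case distance from competitive equilibrium that a truthful P2P market can guarantee is $\Theta(\log N)$. The mechanisms attaining it also limit the gain of every coalition to $O(\log N)$. In the two-sided setup, they need neither a subsidy nor the grid.

It remains open whether exact balance without a deficit extends to arbitrary prosumers, and whether the tariffs can be computed by a distributed negotiation as in [1].

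## Appendix

### A. Properties of the tariffs

We first record three elementary facts about (1).

*Optimality.* By linear programming duality, if $p=\nabla W(z)$, then

$$
\mu_{i,y}(z)>0\ \Rightarrow\ y\in D_i(p),\qquad
\sigma_t(\lceil s_t(z)\rceil)\le p_t\le\sigma_t(\lfloor s_t(z)\rfloor+1). \tag{4}
$$

In particular, $Q\subseteq[0,2]^P$.

*Exchange.* Let $\mu,\mu'$ be the selected solutions of two such programs with the same feasible set. There is no $\nu\ne0$ for which $\mu+\nu$ and $\mu'-\nu$ are feasible and the sum of the two objectives does not decrease. Otherwise both would be optimal, and one would be lexicographically larger than the selected solution.

*Locality.* Replace $C_t$ by a convex function that differs from it by a constant on an open interval containing $s_t(z)$. Then $\mu(z)$ is unchanged, and $W(z)$ shifts by the corresponding constant. Indeed, a better solution, or an equally good and lexicographically larger one, would give such a solution arbitrarily near $\mu(z)$ by concavity.

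**Lemma 1 (Few prosumers move).** *There is $\Gamma\ge1$, depending only on $P$ and $m$, such that:*

1. *$\|s(z)-s(z')\|\le\Gamma\|z-z'\|$ for all $z,z'$;*
2. *for each $r\ge1$ and all but at most $\Gamma r$ prosumers $i$, the vector $\mu_i(z)$ is one fixed point mass throughout $\|z\|\le r$.*

*Proof.* Let $(\mu,s)$ and $(\mu',s')$ be the solutions at $z$ and $z'$. Decompose $\mu'-\mu$ into moves of positive weight. Each move transfers mass of one prosumer from a bundle $y$ whose mass decreases to a bundle $y'$ whose mass increases. Attach the vector $y'-y$ to it. For each $t$ with $s'_t\ne s_t$, add the vector $-\operatorname{sign}(s'_t-s_t)e_t$ with weight $|s'_t-s_t|$. The weighted sum of all these vectors is $z'-z$.

Suppose a nontrivial nonnegative combination of them vanishes, and scale its coefficients below the weights. It uses some move, since the unit vectors are independent. Its moves define $\nu\ne0$ with $\mu+\nu$ and $\mu'-\nu$ feasible. The supplies become $s+w$ and $s'-w$, where each $w_t$ lies between $0$ and $s'_t-s_t$. By convexity, the sum of the costs does not increase, contradicting the exchange property.

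Thus the convex hull of the vectors used excludes $0$. They all lie in the finite set $\{a\in\mathbb Z^P:\|a\|_1\le2m\}$, so this hull has distance at least some $\gamma=\gamma(P,m)>0$ from $0$. Consequently,

$$
\tfrac12\|\mu-\mu'\|_1+\|s-s'\|_1\le\|z-z'\|/\gamma, \tag{5}
$$

which proves part 1.

At most $P$ prosumers are fractional at $z=0$. Otherwise, choose two supported bundles for each of $P+1$ of them. Their differences are linearly dependent. This gives $\nu\ne0$ with $\mu(0)\pm\nu$ feasible and the supply unchanged, again contradicting the exchange property.

Now fix $y\ne y'$. Consider the prosumers that have point mass at $y$ when $z=0$ and for which $y'$ is feasible. Order them by decreasing $\theta_i(y')-\theta_i(y)$. Break ties by the lexicographic order of the change in $\mu$ caused by moving from $y$ to $y'$, larger first.

If $\mu_{j,y'}(z)>0$, then each predecessor $i$ of $j$ has $\mu_{i,y}(z)=0$. Otherwise, swapping a small mass between them would improve the objective or the tie-breaking. For $\|z\|\le r$, inequality (5) therefore gives $j$ at most $r/\gamma$ predecessors. The number of exceptions in part 2 is at most $P+|\mathcal Y|^2(r/\gamma+1)$. ∎

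**Lemma 2 (Price impact stays in the window).** *If $\|w\|_1,\|w'\|_1\le m$, then $\Phi(w)-\Phi(w')=p^\top(w-w')$ for some $p\in Q$.*

*Proof.* The function $\nabla\overline W$ is bounded, and the density of $\xi$ has integrable weak derivatives. Hence $\Pi$ is continuously differentiable, with

$$
\partial_u\Pi_t(w)=\tfrac1m\,\mathbb E\big[\partial_t\overline W(w+\xi)\operatorname{sign}(\xi_u)\big].
$$

Since $\Pi$ is the gradient of $w\mapsto\mathbb E\,\overline W(w+\xi)$, its Jacobian is symmetric. Therefore

$$
\nabla\Phi(w)=\mathbb E\Big[\nabla\overline W(w+\xi)\Big(1+\tfrac1m\sum_u w_u\operatorname{sign}(\xi_u)\Big)\Big].
$$

For $\|w\|_1\le m$, the weight in parentheses is nonnegative and has mean one. Thus $\nabla\Phi(w)\in Q$, and the mean value theorem applies. ∎

Call $i\in\mathcal J$ *settled* if $\mu_i(z)$ is one fixed point mass throughout $\|z\|\le L+m$. At most $\Gamma(L+m)$ prosumers are unsettled.

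**Lemma 3 (Common price).** *A settled prosumer receives its bundle in $\mu(0)$. This bundle $y_i$ lies in $D_i(\pi)$, and $\|\Pi^{-i}(-y_i)-\pi\|\le\eta$. Moreover,*

$$
\sum_{i\in\mathcal J}|\lambda_i-\pi^\top y_i|=O(L),\qquad \sum_{i\in\mathcal J}(\varphi_i(\pi)-x_i)^+=O(L). \tag{6}
$$

*Proof.* Let $i$ be settled at $\bar y$. Then

$$
W(z)=\theta_i(\bar y)+W^{-i}(z-\bar y)\qquad\text{for }\|z\|\le L+m. \tag{7}
$$

Each gradient of $W^{-i}$ in $\mathcal Z$ is thus a gradient of $W$ at a point where $i$ has bundle $\bar y$. The set $\{p:\bar y\in D_i(p)\}$ is convex, so by (4) it contains both $Q^{-i}$ and $Q$. For any $y$, Lemma 2 gives $p\in Q^{-i}$ with

$$
T_i(\bar y)-T_i(y)=p^\top(\bar y-y)\le\theta_i(\bar y)-\theta_i(y).
$$

The tie-breaking rule therefore selects $\bar y$. Also $\bar y\in D_i(\pi)$, because $\pi\in Q$.

By (7), $\nabla\overline W^{-i}(\xi-\bar y)=\nabla\overline W(\xi)$ almost surely on the event $\|\xi\|<L-m$. Elsewhere they differ by at most $2$, which proves the bound $\eta$.

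A settled prosumer contributes at most $m\eta\le1/N$ to each sum in (6). An unsettled one contributes at most $2m$, because $|T_i(y)-\pi^\top y|\le2m$ for every $y$. ∎

### B. Proof of Theorem 1

Remark 1 gives truthfulness and individual rationality. Lemma 3 gives conditions 1 and 3 of Definition 3 with $\varepsilon=O(L)=O(\log N)$.

Let $k=\sum_i y_i$. Only unsettled prosumers deviate from $\mu(0)$, so $\|k-s(0)\|\le2m\Gamma(L+m)$. If $k_t>2m\Gamma(L+m)+\Gamma L$, then $s_t(z)>0$ throughout $\mathcal Z$, and (4) gives $\pi_t=1$. Symmetrically, an export of this size gives $\pi_t=0$. This proves condition 2. Since $\pi\in[0,1]^P$, it also gives $|\pi_tk_t-k_t^+|=O(L)$. Together with (6), we obtain $|\beta|=O(L)$.

Finally, $p_ta\le a^+$ whenever $p_t\in[0,1]$, so

$$
v(S)\le\sum_{i\in S}\varphi_i(p)\qquad\text{for all }p\in[0,1]^P. \tag{8}
$$

Taking $p=\pi$ and using (6) proves stability. ∎

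### C. Proof of Theorem 2

Fix a product $t$. Call a packet *marginal* if it is released at $\kappa_+$ but at no key strictly below $\kappa_-$.

**Lemma 4 (Windows).** *For every buyer $i$ and every seller $j$ of product $t$:*

1. *$\rho(l)\le\rho^{-j}(l)\le\rho(\max\{l,1\}+m)$ for all $l$, and likewise for $\sigma$.*
2. *$n\le A(\infty)$ and $n_j\le\min\{n,A^{-j}(\infty)\}$. If $n>m$, then $n_j\ge n-m$.*
3. *$\kappa_-\le\rho^{-j}(a_j)\le\rho^{-j}(b_j)\le\kappa_+$.*
4. *$A(\kappa_+)\le n^++H+2m$, and at most $2H+5m$ packets are marginal.*
5. *For $z\in\mathcal Z$, both $s_t(z)$ and $s_t^{-i}(z)$ lie in $(n-H,n+H)$, and $s_t^{-j}(z)$ lies in $(n_j-H,n_j+H)$.*

*Proof.* 1) If $j$ is not held, deleting it removes only its own released packets. If it is held, deleting it causes at most one other seller to become held. Hence $A-m\le A^{-j}\le A$, which gives the claim.

2\) Supply beyond $A(\infty)$ costs $2$ per packet, whereas removing a packet from a buyer loses at most $1$. Hence $n\le A(\infty)$, and similarly $n_j\le A^{-j}(\infty)$.

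Write $s=s_t(0)$ and $s'=s_t^{-j}(0)$. Move the two selected solutions slightly toward each other. The sum of the valuations is unchanged, and the summed cost of each other product does not increase.

If $s'>s$, the summed cost of product $t$ does not increase either, because $\sigma(\lfloor s\rfloor+1)\le\sigma^{-j}(\lceil s'\rceil)$. If $s>m$ and $s'<s-m$, the same holds, because part 1 gives $\sigma^{-j}(\lfloor s'\rfloor+1)\le\sigma(\lceil s\rceil)$. Both cases contradict the exchange property.

3\) This follows from parts 1 and 2. When $n\le m$, use $\kappa_-=\rho(1)$.

4\) Passing one key releases packets of at most one seller, so $A$ jumps by at most $m$. This bounds $A(\kappa_+)$. It also shows that at least $(n-H-3m)^+$ packets are released strictly before $\kappa_-$. Subtraction gives the second bound.

5\) Let $\bar y_i$ be the mean of $\mu_i(0)$. Deleting $i$ from $\mu(0)$ gives the selected solution without $i$ at the injection $-\bar y_i$. Thus $s^{-i}(-\bar y_i)=s(0)$. All three claims now follow from Lemma 1 and $H\ge\Gamma(L+m)+1$. ∎

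By part 5 and (4),

$$
\begin{aligned}
\sigma(n-H)&\le p_t\le\sigma(n+H)&&\text{for }p\in Q\cup Q^{-i},\\
\sigma^{-j}(a_j)&\le p_t\le\sigma^{-j}(b_j)&&\text{for }p\in Q^{-j}.
\end{aligned} \tag{9}
$$

Lemma 2 therefore places every price in (3) between $\sigma^{-j}(a_j)$ and $\sigma^{-j}(b_j)$. Packets with key at most $\rho^{-j}(a_j)$ have nonnegative profit, and those above $\rho^{-j}(b_j)$ have nonpositive profit. The maximizer required in Step 3 thus exists.

**Lemma 5 (Balance).** *Every packet sold in Step 3 is released at $\kappa_+$. If $n-H-2m\ge1$, every packet released at $\kappa_-$ is sold in Step 3. No eligible seller is in the reserve. Finally, $d-X$ is nonnegative and at most the size of the reserve.*

*Proof.* An eligible seller is not held at or after $\rho^{-j}(a_j)$. Lemma 4(3) gives the first and third claims.

If $n-H-2m\ge1$, then $a_j\ge1$ for every $j$. A seller with a packet released at $\kappa_-$ has $R$ active predecessors there. It is therefore eligible and sells that packet.

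It follows that $X\ge n-H-2m$. If $X>0$, then $n>0$ and $X\le n+H+2m$. Since only unsettled buyers deviate from $\mu(0)$,

$$
|d-n-h|\le m\Gamma(L+m)+1\le U. \tag{10}
$$

Using $d\ge0$ when $X=0$, we obtain $0\le d-X\le h+2U=52U$.

If no packet is ever released, then $\sigma\equiv2$. By Lemma 2, adding a packet of this product raises any buyer's bill by $2$, so $d=X=0$. Otherwise $\kappa_-$ is finite. At least $R+1$ sellers are active at $\kappa_-$, so exactly $R$ are held just before it. Each of these that is no longer held at $\kappa_+$ owns a marginal packet. The reserve therefore has at least $R-(2H+5m)\ge52U$ members. ∎

**Lemma 6 (Truthfulness).** *The mechanism is truthful and individually rational.*

*Proof.* A seller's eligibility and its prices (3) do not depend on its report. By Lemma 5, an eligible seller is never dispatched. Remark 1 thus covers buyers and eligible sellers.

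Suppose that seller $j$ is dispatched. Let it switch to any report whose first key is strictly below $\kappa_-$. We show that it is still dispatched, with the same $\kappa_-$.

Let $\kappa_0<\kappa_-$ be the larger of its old and new first keys. On $[\kappa_0,\kappa_+]$, the active sellers are unchanged and $j$ is held. This remains true after deleting any other seller $j'$. Hence $A$ and each $A^{-j'}$ are unchanged on this interval. Every value $\rho(l)$ or $\rho^{-j'}(l)$ in $[\kappa_-,\kappa_+]$ is therefore unchanged. By Lemma 4(3), this covers

$$
\rho(l)\ \text{ for }n-H-2m\le l\le n^++H+m,\qquad \rho^{-j'}(l)\ \text{ for }a_{j'}\le l\le b_{j'}.
$$

Now apply Lemma 4(5) and locality to the full program, to each program without a buyer, and to each program without a seller of product $t$. Throughout $\mathcal Z$, their selected solutions are unchanged, and each value function changes by a constant. Thus the buyers' tariffs and choices are unchanged. So are $n$, $\kappa_\pm$, and all eligibility decisions, offers and sales in Step 3 for this product. The reserve and $d-X$ are unchanged, which proves the claim.

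Fix the other reports and an ineligible seller $j$. If no report dispatches it, its payoff is always zero. Otherwise, take any two reports that dispatch it, and apply the claim starting from the one with the larger first key. Both have the same threshold $\kappa_-$. Hence $j$ sells one packet exactly when its first key is below a fixed threshold, and it is paid the cost entry of that threshold. This is truthful and individually rational. ∎

Call a seller *exceptional* if it is held at $\kappa_+$ or owns a marginal packet. There are $O(L)$ such sellers, and together they sell at most $U$ packets in Step 3. Put

$$
f:=\sigma(n-H),\qquad \Delta:=\pi_t-f\in[0,2].
$$

**Lemma 7 (Sellers' prices).**

1. *A nonexceptional seller $j$ receives a bundle in $D_j(\pi)$. If it sells $q\ge1$ packets, then $|\Pi_t^{-j}(qe_t)-\pi_t|\le\eta$.*
2. *Every eligible seller satisfies $\Pi_t^{-j}(qe_t)\le f+3\Delta+\eta$ for $1\le q\le m$.*

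*Proof.* 1) Let $q$ count the packets of $j$ with key at most $\kappa_+$. They are all released strictly before $\kappa_-$. By (9), they cost at most $\pi_t$, while its other packets cost at least $\pi_t$. If $q=0$, the seller sells nothing. If $q\ge1$, then $\kappa_->\rho(1)$, so $n-H-2m\ge1$. By Lemma 5, it sells exactly $q$ packets.

In the latter case, $A^{-j}=A-q$ from some key below $\kappa_-$ through $\kappa_+$. Hence $\sigma^{-j}(l-q)=\sigma(l)$ for $|l-n|\le H$. By locality, $W^{-j}(z+qe_t)-W(z)$ is constant on $\mathcal Z$. The integrands defining $\Pi^{-j}(qe_t)$ and $\pi$ thus agree almost surely when $\|\xi\|<L-m$, which proves the bound.

2\) We claim that, for almost every $z\in\mathcal Z$,

$$
\partial_tW^{-j}(z)\le\partial_tW(z-(m+1)e_t). \tag{11}
$$

Let $p',s'$ be the gradient and supply of the program on the left, and $p,s$ those on the right. The aggregate demands differ by $s'-s+(m+1)e_t$. The first condition in (4) gives

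$$
(p'-p)^\top\big(s'-s+(m+1)e_t\big)\le0.
$$

For $u\ne t$, the supply curves coincide, so $(p'_u-p_u)(s'_u-s_u)\ge0$. Thus $p'_t>p_t$ would imply $s_t\ge s'_t+m+1$. Eligibility and Lemma 4(5) give $s'_t>0$. Then

$$
p_t\ge\sigma(\lceil s_t\rceil)\ge\sigma(\lfloor s'_t\rfloor+1+m)\ge\sigma^{-j}(\lfloor s'_t\rfloor+1)\ge p'_t,
$$

a contradiction. This proves (11).

Apply (11) on the event $\|\xi\|<L-m$. Since $\partial_t\overline W\ge f$ almost everywhere,

$$
\Pi_t^{-j}(qe_t)-f\le\eta+\mathbb E\big[\partial_t\overline W(\xi-(m+1-q)e_t)-f\big]\le\eta+e\Delta.
$$

The last step holds because shifting one coordinate by at most $m$ changes the density of $\xi$ by a factor of at most $e<3$. ∎

We can now complete the proof.

*Proof of Theorem 2.* Lemmas 5 and 6 give energy balance, truthfulness and individual rationality.

Consider an eligible seller, and put $f_j:=\sigma^{-j}(a_j)$. Lemma 4 gives $f_j\le f$. By Lemma 2 and (9), the increments of $\Phi^{-j}$ in (3) are at least $f_j$. For nonnegative numbers $u_l$, we have $\sum_l(u_l-m\delta_j)^+\le(\sum_lu_l-m\delta_j)^+$. Applying this to the increments minus $f_j$ gives, for $1\le q\le m$,

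$$
q\big(\Pi_t^{-j}(qe_t)-m\delta_j\big)\le\sum_{l\le q}p_{j,l}\le q\max\big\{f_j,\ \Pi_t^{-j}(qe_t)-\delta_j\big\}. \tag{12}
$$

Also $n_j>m$. By (10) and Lemma 4(2), $|d-(n_j+h)|\le U+m\le h/2$. Hence

$$
\frac h{2d}\le\delta_j\le\frac{2h}d. \tag{13}
$$

*No deficit.* Attribute the amount $y_{i,t}\Pi_t^{-i}(-y_i)$ of each buyer's bill to product $t$. Purchases and sales both total $d$, so we may measure all unit prices relative to $f$. By (9), every buyer pays at least $f$ per packet. Dispatched sellers receive at most $f$. There is thus no deficit if $X=0$.

Let $X>0$, so that $d\ge U$. Put $\delta:=h/(2d)-\eta$. Since $d\eta\le1$, we have $d\delta\ge h/2-1>0$. Settled buyers purchase at least $d-U$ packets. The income above $f$ is therefore nonnegative and at least

$$
(d-U)(\Delta-\eta)\ge d\Delta-U\Delta-1.
$$

By Lemma 7, (12) and (13), the expenditure above $f$ is at most

$$
d(\Delta-\delta)^++U(3\Delta-\delta)^+.
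$$

If $3\Delta\le\delta$, this expression is zero. Otherwise it is at most $d(\Delta-\delta/3)+3U\Delta$. Income then exceeds expenditure by at least

$$
\frac{d\delta}3-4U\Delta-1\ \ge\ \frac h6-8U-\frac43\ \ge\ 0,
$$

because $h=50U$ and $U\ge4$. Summing over products gives $\beta\ge0$.

*Competitiveness and stability.* By Lemma 7(1) and (12), a nonexceptional seller of $q\ge1$ packets is paid within $q(\eta+m\delta_j)$ of $q\pi_t$. By (13), these errors total at most $1+2mh$ per product. Each exceptional seller has payment error at most $2m$, and satisfies $x_j\ge0\ge\varphi_j(\pi)-2m$.

Thus (6) holds with the sums extended to all prosumers, and only $O(L)$ prosumers receive a bundle outside $D_i(\pi)$. Since energy balances, the outcome is $O(L)$-competitive and $\beta=O(L)$.

Finally, put $p_t:=\min\{\pi_t,1\}$ for every product. For sellers, clearly $\varphi_j(p)\le\varphi_j(\pi)$. The same holds for buyers, since Assumption 3 lets them drop any packet priced at $1$ without loss. Applying (8) to $p$ proves stability. ∎

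### D. Proof of Theorem 3

Suppose $\varepsilon<\frac17\ln N$. Put $M:=\lfloor N/5\rfloor$ and $K:=\lfloor3\varepsilon\rfloor+1$. For large $N$, we have $K\le M/2$.

Take $3M$ buyers who can use one packet, at value $2/3$. Take $2M$ sellers, each of type 1 or type 2, where a seller of type $k$ owns $k$ packets of cost $1/3$. Any remaining prosumers are buyers whose only feasible bundle is $0$. Let $\ell\in[M-K,M+K]$ be the number of type-2 sellers. Supply exceeds demand by $\ell-M$, and each type has at least $M/2$ members.

Consider an $\varepsilon$-competitive outcome in which the traded product has price $\pi$. Put $\alpha:=(\pi-1/3)^+$, and let $u_k$ be the average payoff of type $k$. Up to its payment error, a seller of $q$ packets earns $q(\pi-1/3)$. For type 1, this equals $\alpha$ except on a fraction of at most $2\varepsilon/M\le1/3$ of the sellers, and it is never below $-1/3$. Therefore

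$$
\tfrac23\alpha-\frac{3\varepsilon}M\le u_1\le\alpha+\frac{2\varepsilon}M,\qquad
u_2\le2\alpha+\frac{2\varepsilon}M\le3u_1+\frac{11\varepsilon}M. \tag{14}
$$

If $\ell=M+K$, then $\pi\le1/3$. Otherwise the export would be at least $K-2\varepsilon>\varepsilon$ at a positive price. If $\ell=M-K$, then $\pi\ge2/3$. Otherwise the import would be at least $K-\varepsilon>\varepsilon$ at a price below $1$.

Let $\bar u_k(\ell)$ be the expectation of $u_k$ over a uniformly random set of $\ell$ type-2 sellers and over the randomness of the mechanism. By (14),

$$
\bar u_1(M+K)\le\frac{2\varepsilon}M,\qquad \bar u_1(M-K)\ge\frac29-\frac{3\varepsilon}M. \tag{15}
$$

Let a uniformly random type-2 seller report type 1. The resulting set of type-2 reports is uniform of size $\ell-1$, and the deviator is uniform among the other sellers. It sells at most one packet, so its true payoff equals that of a type-1 seller. Truthfulness in expectation gives $\bar u_1(\ell-1)\le\bar u_2(\ell)$. Combining this with (14),

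$$
\bar u_1(\ell-1)+\frac{6\varepsilon}M\le3\Big(\bar u_1(\ell)+\frac{6\varepsilon}M\Big).
$$

Iterating $2K$ times and using (15) yields $2/9\le9^K\cdot8\varepsilon/M$. Hence

$$
M\le36\,\varepsilon\,9^{3\varepsilon+1}.
$$

Since $3\ln9<7$, the right-hand side is $o(N)$. This contradicts $M=\lfloor N/5\rfloor$. ∎
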